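# Where Should the Anchors Go? Grids Are Worst for $\ell_p$-Norm Metric Differential Privacy in Continuous Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimized mechanisms for *metric differential privacy (mDP)* are computed as tables on a finite set of anchors, usually a grid. A table that is private on its anchors need not extend to a mechanism that is private on the surrounding continuous domain. We ask how far its log-probabilities must move before it does extend with the same privacy budget, and whether the answer depends on where the anchors sit.

For Euclidean distance in dimension $N\ge2$, every evenly spread anchor set of spacing $\Delta$ has repair error $O(\Delta^{2/3})$. The grid needs $\Omega(\Delta^{2/3})$, so it is the worst choice up to a constant. Randomly jittered anchors are better by a power of $\Delta$. For $N\ge4$ they achieve $\Theta(\Delta^{2N/(3N-1)})$, which no evenly spread set can beat, and for $N=3$ they are optimal up to a logarithmic factor. In the plane they achieve $O(\Delta^{3/4})$, against a lower bound of $\Omega(\Delta^{4/5})$. The grid is worst, and jittering beats it, for every $\ell_p$ norm with $1<p<\infty$.

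## 1 Introduction

Metric differential privacy [1] bounds the log-likelihood ratio of two secrets by $\epsilon$ times their distance. Its best-known application is location privacy [2]. On a finite domain, the mechanism of least expected loss solves a linear program [3]. On a continuous domain, one solves that program on finitely many *anchors* and must then define the mechanism between them.

Qiu [4] does this by log-convex interpolation on a grid. To guarantee privacy, that method splits the budget among the coordinate axes and halves it to pay for normalization. Neither restriction fades as the grid is refined. The variant AIPO-R of [4], which imposes the actual $\ell_p$ constraints between anchors, has lower loss, but its interpolant violates mDP.

A better interpolation rule might remove those violations. Alternatively, the table itself might be far from every mechanism that is private on the continuum. In that case the fault lies with the anchors, and one should ask whether a grid was the right choice.

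**Our contributions.** We define the *repair error* $\tau(A)$ of an anchor set $A$. It is the change in log-probabilities needed, in the worst case, to turn an $\epsilon$-mDP table on $A$ into the restriction of an $\epsilon$-mDP mechanism on the whole domain. It does not refer to any interpolation rule. Put $s=\min\{p,2\}$, and call $A$ *regular* if every cell of side $\Delta$ holds at least one and boundedly many anchors.

- **The grid is the worst regular set.** Every regular set has $\tau=O(\Delta^{s/(s+1)})$, and the grid has $\tau=\Omega(\Delta^{s/(s+1)})$ (**Theorems 1 and 3**).
- **Jittering improves the exponent** for all $N\ge2$ and $1<p<\infty$ (**Theorem 2**).
- **Every regular set has $\tau=\Omega(\Delta^{2N/(3N-1)})$** (**Theorem 4**). For $p\ge2$ and $N\ge3$, jittering attains this exponent.
- **Normalization can be paid for with unused budget.** The upper bounds come from an explicit mechanism that charges the normalization error only to outputs whose privacy constraint is not tight (**Proposition 2**).

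Section 2 sets up the problem, and Section 3 describes the repair mechanism. Sections 4 and 5 give the upper and lower bounds. Section 6 specializes to Euclidean distance, Section 7 reviews earlier work, and Section 8 lists what remains open. Full proofs are in Appendix A.

## 2 Preliminaries

### 2.1 $\ell_p$-norm mDP

Fix $N\ge2$ and $1<p<\infty$. Write $\|\cdot\|$ for the $\ell_p$ norm, $\|\cdot\|_*$ for its dual, and $|\cdot|$ for the Euclidean norm. The secret domain is $\mathcal X=[0,D]^N$, and the output set $\mathcal Y$ is finite. We measure length in units of $1/\epsilon$, so that $\epsilon=1$.

**Definition 1 (mDP).** A positive function $z$ is *admissible* if $\ln z$ is $1$-Lipschitz for $\|\cdot\|$. A mechanism on a set is *mDP* if each output probability is admissible on that set. Outputs that never occur are discarded.

Admissibility is preserved by sums, minima and averages of translates. The *slack* of a positive, locally Lipschitz function $z$ on $\mathbb R^N$ is

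$$\operatorname{sl}(z)=z-\|\nabla z\|_*=\min_{\|u\|=1}(z-\partial_u z).\tag{1}$$

Slack is superadditive, and $z$ is admissible exactly when $\operatorname{sl}(z)\ge0$ almost everywhere.

### 2.2 Anchor Sets and Repair Error

Divide $\mathcal X$ into $L^N$ closed cubic cells of side $\Delta=D/L$. Fix an integer $\kappa\ge2^N$.

**Definition 2 (Anchor sets).** A set $A\subset\mathcal X$ is *regular* if each cell contains between $1$ and $\kappa$ of its points. The *grid* is $\mathcal X\cap\Delta\mathbb Z^N$. The *jittered set* contains, independently for each cell, a uniformly random point of the cell and its reflection through the cell's center.

**Definition 3 (Repair error).** A *table* is an mDP mechanism $Z$ on $A$. A mechanism $M$ on $\mathcal X$ with the same outputs has error

$$\operatorname{err}(M,Z)=\max_{a\in A,\;y\in\mathcal Y}\left|\ln\frac{M(y\mid a)}{Z(y\mid a)}\right|.$$

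The *repair error* is $\tau(A)=\sup_{\mathcal Y,Z}\inf_M\operatorname{err}(M,Z)$, where $M$ ranges over mDP mechanisms on $\mathcal X$.

Implied constants depend only on $N,p,\kappa,D$, and never on $\mathcal Y$. All results assume that $\Delta$ is small enough in terms of these parameters.

The repair error also measures how much an optimizer can gain by checking privacy only at the anchors. For real coefficients $c(a,y)$, which may be costs or rewards, put $\mathcal L(Z)=\sum c(a,y)Z(y\mid a)$ and $|\mathcal L|(Z)=\sum|c(a,y)|Z(y\mid a)$.

**Proposition 1 (Operational meaning).** If $\operatorname{err}(M,Z)\le t$, then $|\mathcal L(M)-\mathcal L(Z)|\le(e^t-1)|\mathcal L|(Z)$ for every $\mathcal L$. If no mDP mechanism on $\mathcal X$ has error at most $t$, then some $\mathcal L\neq0$ satisfies $\mathcal L(M)\ge\mathcal L(Z)+(1-e^{-t})|\mathcal L|(Z)$ for every mDP mechanism $M$ on $\mathcal X$.

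*Proof.* The first claim holds term by term. For the second, the box $\{Z':|Z'-Z|\le(1-e^{-t})Z\}$ is disjoint from the convex set of restrictions of mDP mechanisms. Take $\mathcal L$ to be a separating functional. ∎

### 2.3 Geometry of the $\ell_p$ Norm

Let $s=\min\{p,2\}$ and $s'=s/(s-1)\ge2$. "Unit vector" refers to $\|\cdot\|$. The norming functional of a unit vector $u$ is $u^*=(\operatorname{sgn}(u_i)|u_i|^{p-1})_i$. Let $U$ be the set of unit vectors whose coordinates are all at least $\frac12N^{-1/p}$. We use three standard inequalities (Appendix A.1):

$$\|tu+v\|-\langle u^*,tu+v\rangle\lesssim\|v\|^s/t^{s-1}\qquad(t>0),\tag{2}$$

$$\|\xi-u^*\|_*^{s'}\lesssim1-\langle\xi,u\rangle\qquad(\|\xi\|_*\le1),\tag{3}$$

$$\|v\|-|\langle u^*,v\rangle|\gtrsim\|v\|\,\min_\pm\Big\|u\pm\frac{v}{\|v\|}\Big\|^2\qquad(u\in U,\ v\ne0).\tag{4}$$

## 3 Framework

Let $\operatorname{fold}:\mathbb R^N\to\mathcal X$ apply $t\mapsto\operatorname{dist}(t,2D\mathbb Z)$ to each coordinate. This map is $1$-Lipschitz. The set $\tilde A=\operatorname{fold}^{-1}(A)$ consists of $A$ and its repeated reflections in the faces of $\mathcal X$.

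Given lengths $\rho\le r$ and a small weight $\eta$, we repair a table $Z$ in three steps.

① **Extension.** Extend each output separately by McShane's formula:
$$z_y(x)=\min_{a\in A}Z(y\mid a)\,e^{\|\operatorname{fold}(x)-a\|}.$$

② **Smoothing.** Let $k_0$ be the probability density proportional to $e^{-\|x\|/r}$, let $\chi$ be the uniform density on $[-\rho/2,\rho/2]^N$, and put $k=k_0*\chi$. Fix a smooth, compactly supported density $J$ with $\int\|\nabla J\|_*\le1/8$. Set
$$G_y=k*\big((1-\eta)z_y+\eta\,J*z_y\big).$$

③ **Normalization by slack.** With $\sigma=\sum_yG_y-1$, set
$$M(y\mid\cdot)=G_y-\sigma\,\frac{\operatorname{sl}(G_y)}{\sum_{y'}\operatorname{sl}(G_{y'})}.$$

**Intuition behind the design.** Dividing by $\sum_yG_y$ would change the log-gradient of every output, including those already at the privacy limit. Step ③ changes only outputs that have slack. It succeeds if outputs with little slack contribute little to $\sigma$.

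The log-probability of such an output rises at almost full speed in some direction $u$, so it is free to vary only across $u$. The anchors control this variation when their projection along $u$ is evenly spread. A grid projects badly along its rows, whereas a jittered set projects well in all directions. The following definition captures what is needed.

**Definition 4 (Quadrature).** For an axis-parallel cube $Q\subset\mathbb R^N$ of side $\rho$, let $Q^*$ be the concentric Euclidean ball of radius $10N^2\rho$. The set $A$ *admits a $(\rho,\gamma)$-quadrature* if every such $Q$ has a probability measure $\mu_Q$ on $\tilde A\cap Q^*$ with

$$\Big|\int f\,d\mu_Q-\operatorname{avg}_Qf\Big|\lesssim\rho\Big(\gamma+\operatorname{avg}_{Q^*}(1-\partial_uf)\Big)\tag{5}$$

for all $1$-Lipschitz $f:\mathbb R^N\to\mathbb R$ and all unit vectors $u$.

**Proposition 2 (Correctness of the repair).** Suppose a regular set $A$ admits a $(\rho,\gamma)$-quadrature, where $\rho\ge\Delta$ and $\rho+\gamma$ is below a suitable constant. Take $\eta=\rho+\gamma$ and $r=C\rho$ for a suitable constant $C$. Then $M$ is mDP on $\mathcal X$, and $\operatorname{err}(M,Z)\lesssim\rho+\gamma$.

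*Proof Sketch.* Summing (5) over outputs bounds $|\sigma|$ and $r\|\nabla\sigma\|_*$ by $O(\rho)$ times the total slack. The exponential tails of $k$ make each output's share of the slack vary only on scale $r$. The correction therefore uses an $O(\rho/r)$ fraction of each output's slack. See Appendix A.2.

## 4 Upper Bounds

### 4.1 Arbitrary Regular Anchors

**Lemma 1.** Let $A$ be regular, let $Q$ have side $\rho\ge\Delta$, and let $\Omega\subseteq Q$ be measurable with volume $|\Omega|$. There is a measure $\mu_\Omega$ on $\tilde A\cap Q^*$ of mass $|\Omega|$ such that, for all $1$-Lipschitz $f$ and unit $u$,

$$\Big|\int f\,d\mu_\Omega-\int_\Omega f\Big|\lesssim\rho\Big(|\Omega|\,(\Delta/\rho)^s+\int_{Q^*}(1-\partial_uf)\Big).$$

*Proof Sketch.* Write each point as an average of nearby anchors. By (2), the resulting error is at most $O(\Delta^s/\rho^{s-1})$ plus the slack along a segment through that point. See Appendix A.3.

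**Theorem 1 (Universal upper bound).** Every regular set satisfies $\tau(A)\lesssim\Delta^{s/(s+1)}$.

*Proof.* Lemma 1 with $\Omega=Q$ gives a $(\rho,(\Delta/\rho)^s)$-quadrature. Apply Proposition 2 with $\rho=\Delta^{s/(s+1)}$. ∎

### 4.2 Jittered Anchors

Define

$$\beta=s\cdot\min\Big\{\frac32,\frac N{N-1}\Big\},\qquad\gamma_n=\begin{cases}n^{-\beta}(\ln n)^{s/2},&N=3,\\ n^{-\beta},&N\ne3.\end{cases}$$

Note that $s<\beta\le s+1\le3$.

**Lemma 2.** For an integer $2\le n\le L$, the jittered set admits an $(n\Delta,\gamma_n)$-quadrature, except with probability $O(L^{2N}n^{3N}e^{-n})$.

*Proof Sketch.* After removing its linear part, we bound $f$ above and below by functions that are constant along $u$. This reduces (5) to a negative Sobolev norm of the anchors' projection onto $u^\perp$. Up to order $n$ independent cells project onto each spot, and their errors partly cancel. See Appendix A.4.

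**Theorem 2 (Jittered anchors).** With probability at least $1-\exp(-\Delta^{-1/5})$, the jittered set satisfies

$$\tau(A)\lesssim\Delta^{\beta/(\beta+1)},$$

with an extra factor $\ln^{1/4}(1/\Delta)$ when $N=3$. In particular, one draw of the anchors serves all tables.

*Proof.* Lemma 2 and Proposition 2 give $\tau(A)\lesssim n\Delta+\gamma_n$. Take $n=\lceil\Delta^{-1/(\beta+1)}\rceil$ if $N\ne3$. If $N=3$, take $n=\lceil(\Delta^{-1}\ln^{s/2}(1/\Delta))^{1/(\beta+1)}\rceil$, which gives the logarithm the exponent $s/(3s+2)\le1/4$. In both cases $n\ge\Delta^{-1/4}$, which yields the probability bound. ∎

## 5 Lower Bounds

### 5.1 Hiding a Wave Between the Anchors

Our hard tables combine Laplace mechanisms that use almost the whole budget with one rare output whose probability oscillates. On the anchors, the Laplace outputs can compensate for the oscillation. On the continuum they cannot.

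For small $\delta>0$, put

$$e_u(v)=\|v\|-(1-\delta)|\langle u^*,v\rangle|\ \ge\ \delta\|v\|.$$

This is the budget left between two anchors differing by $v$ after a Laplace release of $(1-\delta)\langle u^*,x\rangle$.

**Proposition 3 (Obstruction).** For each $\alpha\in(0,1]$ there are constants $K\ge2$ and $\delta_0>0$ with the following property. Let $A$ be regular, let $N\Delta\le\delta\le\delta_0$, and put $\lambda=K\delta$. Let $(\pi_u)$ be a finitely supported distribution on unit vectors with $u_1\ge1/(2N)$. Suppose functions $g_u:A\to[-\delta,\delta]$ satisfy:

- **(a)** $|g_u(a)-g_u(a')|\le\frac12e_u(a-a')$ for all $u,a,a'$.
- **(b)** The average $\psi=\sum_u\pi_ug_u$ is $\frac\lambda2$-Lipschitz on $A$, and $|\psi(a)-\alpha\lambda^2\sin(a_1/\lambda)|\le\lambda\delta$ for all $a$.

Then $\tau(A)\ge\delta$.

*Proof Sketch.* Any mechanism within error $\delta$ of the table leaves the Laplace outputs only $O(\delta)$ slack. Their total probability can then carry a wave of wavelength $\lambda$ only at amplitude $O(\lambda\delta)$. The rare output requires amplitude of order $\alpha\lambda^2$. See Appendix A.5.

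### 5.2 The Grid

**Theorem 3 (The grid is worst).** The grid satisfies $\tau(A)\gtrsim\Delta^{s/(s+1)}$.

*Proof Sketch.* Tilt $u$ by about $1/n$ from an axis if $p<2$, or from the diagonal if $p\ge2$. Every grid vector shorter than $n\Delta$ then leaves an $\Omega(n^{-s})$ fraction of its budget unused, which is enough to hide the wave. See Appendix A.6.

### 5.3 All Regular Sets

**Theorem 4 (Universal lower bound).** Every regular set satisfies $\tau(A)\gtrsim\Delta^{2N/(3N-1)}$.

*Proof Sketch.* There may be no direction that avoids all close pairs of anchors. However, for each single anchor, most directions avoid all of its neighbors. We mix over directions, and each direction carries the wave at the anchors where it has room. See Appendix A.7.

**Corollary 1 (Optimal placement).** Let $2\le p<\infty$. For $N\ge4$, the least repair error of a regular set is $\Theta(\Delta^{2N/(3N-1)})$, and the jittered set attains it with high probability. For $N=3$ the same holds up to a factor $\ln^{1/4}(1/\Delta)$.

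*Proof.* Here $\beta=2N/(N-1)$, so the exponents in Theorems 2 and 4 agree. ∎

## 6 Case Study: Euclidean Distance

A regular set has $\Theta(\Delta^{-N})$ anchors. For $p=2$, the number of anchors needed for repair error $\tau$ is therefore:

| Dimension | Grid | Jittered set | Every regular set |
|---|---|---|---|
| $N=2$ | $\Theta(\tau^{-3})$ | $O(\tau^{-8/3})$ | $\Omega(\tau^{-5/2})$ |
| $N=3$ | $\Theta(\tau^{-9/2})$ | $O(\tau^{-4}\ln(1/\tau))$ | $\Omega(\tau^{-4})$ |
| $N\ge4$ | $\Theta(\tau^{-3N/2})$ | $\Theta(\tau^{-(3N-1)/2})$ | $\Omega(\tau^{-(3N-1)/2})$ |

The upper bounds carry over to expected loss. Fix a prior on $\mathcal X$ and a nonnegative loss, and assign each point to an anchor in its cell. Let $\mathrm{LP}$ be the optimal value of the resulting program on the anchors, and let $\mathrm{OPT}$ be the optimum over mDP mechanisms on $\mathcal X$. Moving a point to its anchor changes probabilities by a factor of at most $e^{N\Delta}$. Hence a repair $M$ of the optimal table with error $t$ satisfies

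$$e^{-N\Delta}\,\mathrm{LP}\le\mathrm{OPT}\le\operatorname{loss}(M)\le e^{N\Delta+t}\,\mathrm{LP}.$$

These comparisons are asymptotic. We have not optimized constants or run experiments.

## 7 Related Works

The closest work is Qiu [4], whose anchor tables we study. Liu and Qiu [5] give conditions under which multi-stage extensions that preserve the seed distributions are private. They implement these on nested grids by dimension-wise composition. Borgs, Chayes, Smith and Zadik [6] extend any private mechanism from a subset of any metric space at twice the budget, and Step ① is their unnormalized extension. Theorem 4 shows that, for general $\ell_p$ tables on a fine regular set, one cannot keep both the table and the budget.

Fernandes, McIver and Morgan [7] compare discrete and continuous mechanisms on an interval, where there are no directions for the anchors to miss. Bordenabe, Chatzikokolakis and Palamidessi [3] use spanners to reduce the number of constraints on a finite domain. The effect behind Theorem 3 is the familiar dilation of a grid graph with short edges. In our setting it persists even though all pairwise constraints are imposed.

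Relaxing exact agreement on a net, and smoothing by convolution, come from Bourgain's almost extension theorem [8] and Begun's proof of it [9]. Naor [10] shows that its dependence on dimension is nearly sharp. Begun's averaging at radius $r$ inflates the Lipschitz constant by $O(\Delta/r)$ and moves values by $O(r)$, and these balance at $\sqrt\Delta$. Here the dimension is fixed, the target is the simplex with the max-log-ratio metric, and the Lipschitz constant may not grow at all.

The jittered set is Haber's antithetic stratified sample [11]. The three regimes in Lemma 2, including the logarithm for two-dimensional projections, mirror those of optimal matching [12]. Estimating such errors by a negative Sobolev norm after smoothing follows Ambrosio, Stra and Trevisan [13]. An exponent $2/3$ caused by grid anisotropy also appears in finite-difference approximations of total variation [14]. We know of no earlier bounds on the repair error or on its dependence on anchor placement.

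## 8 Conclusion

Anchor placement determines the rate at which private tables approach mechanisms that are private on the continuum. Among regular sets, the grid has the slowest rate for every $1<p<\infty$. Jittering is always faster, and its exponent is optimal for $p\ge2$ and $N\ge3$.

Three questions remain open.

- We have not determined the optimal exponent for $p<2$ or in the plane. In the Euclidean plane it lies between $3/4$ and $4/5$.
- Theorem 4 does not cover anchor sets with very uneven density.
- By Proposition 1, our lower bounds apply to objectives that mix costs and rewards. The optimal value for a nonnegative loss may converge faster.

## Appendix A: Omitted Proofs

### A.1 Proof of Inequalities (2)–(4)

For (2), assume $t=1$ by homogeneity. The gradient of the norm is $(s-1)$-Hölder on $\{\|x\|\ge1/2\}$, and integrating it gives the claim for $\|v\|\le1/2$. For larger $v$, the left side is at most $2\|v\|\lesssim\|v\|^s$.

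For (3), combine $\langle\xi,u+v\rangle\le\|u+v\|$ with (2). This gives $\langle\xi-u^*,v\rangle-C\|v\|^s\le1-\langle\xi,u\rangle$. Now maximize over $v$.

For (4), let $\phi(t)=|t|^p/p$. For a unit vector $w$,
$$1-\langle u^*,w\rangle=\sum_i\big[\phi(w_i)-\phi(u_i)-\phi'(u_i)(w_i-u_i)\big].$$
Each term is $\gtrsim(w_i-u_i)^2$, because $\phi$ is convex, $\phi''\gtrsim1$ on a neighborhood of $u_i$ of fixed size, and $|w_i|\le1$. Apply this to $w=\pm v/\|v\|$. ∎

We record one consequence. Let $f$ be $1$-Lipschitz and put $g=f-\langle u^*,\cdot\rangle$. By (2),

$$g(x+tu+v)\le g(x)+C\|v\|^s/t^{s-1}\qquad(t>0).\tag{6}$$

In particular, $g$ is nonincreasing along $u$, with $-\partial_ug=1-\partial_uf$.

### A.2 Proof of Proposition 2

Let $\rho\le r\le1/2$ and $\eta\le1/2$. The constants below do not depend on $r$, which is fixed in Step 4.

Each $z_y$ is admissible and agrees with the table on $A$. So $S=\sum_yz_y$ is admissible and equals $1$ on $\tilde A$. Every point is within $N\Delta$ of $\tilde A$, so $|S-1|\lesssim\Delta$. Write

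$$w_y=\operatorname{sl}(G_y),\qquad W=\sum_yw_y,\qquad W^0=\sum_y\operatorname{sl}(k*z_y).$$

**Step 1: total slack.** We have $\sum_y\|\nabla(k*J*z_y)\|_*\le k*\|\nabla J\|_**S\le\frac18\sup S$. Hence $\sum_y\operatorname{sl}(k*J*z_y)\ge\inf S-\frac18\sup S\ge\frac12$. By superadditivity,

$$W\ge\tfrac12(W^0+\eta).\tag{7}$$

**Step 2: slack varies slowly.** Write $G_y=k*h_y$, where $h_y$ is admissible. By (1), $w_y=\min_uk*(h_y-\partial_uh_y)$, and the functions being convolved are nonnegative. Since $k(x+v)\le e^{\|v\|/r}k(x)$, the same inequality holds for $w_y$ and for $W$. So the share $\theta_y=w_y/W$ is locally Lipschitz, and almost everywhere

$$\|\nabla\theta_y\|_*\le2\theta_y/r.\tag{8}$$

**Step 3: slack controls the normalization error.** Let $Q$ be the cube of side $\rho$ centered at $x'$. Since $S=1$ on the support of $\mu_Q$,

$$\chi*(S-1)(x')=\sum_y\Big(\operatorname{avg}_Qz_y-\int z_y\,d\mu_Q\Big).$$

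Put $f_y=\ln z_y$. On $Q^*$ we have $z_y\asymp z_y(x')$ and
$$z_y=z_y(x')\big(1+f_y-f_y(x')+O(\rho^2)\big).$$
Apply (5) to each $f_y$, and use $z_y(1-\partial_uf_y)=z_y-\partial_uz_y$ and $S\le2$. For any unit vectors $u_y$, this gives

$$|\chi*(S-1)(x')|\lesssim\rho\Big(\eta+\sum_y\operatorname{avg}_{Q^*}(z_y-\partial_{u_y}z_y)\Big).\tag{9}$$

Fix $x$, and let $u_y$ attain the minimum in (1) for $k*z_y$ at $x$. Let $\chi^*$ be the uniform density on the centered ball of radius $10N^2\rho$. Since $\rho\le r$, we have $k_0*\chi^*\asymp k_0\asymp k$. Integrating (9) against $k_0(x-x')\,dx'$ therefore gives

$$k_0*|\chi*(S-1)|\,(x)\lesssim\rho\big(\eta+W^0(x)\big).$$

Now
$$\sigma=k_0*\big[(1-\eta)\,\chi*(S-1)+\eta\,\chi*J*(S-1)\big],$$
and the second term in brackets is $O(\eta\Delta)=O(\eta\rho)$. Using (7) and $\|\nabla k_0\|_*\le k_0/r$, we obtain a constant $C_1\ge1$ with

$$|\sigma|\le C_1\rho W,\qquad\|\nabla\sigma\|_*\le C_1\rho W/r.\tag{10}$$

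**Step 4: privacy.** Take $r=6C_1\rho$, which is at most $1/2$ for small $\rho$. The functions $M_y=G_y-\sigma\theta_y$ sum to $1$. By (8) and (10),

$$|\sigma\theta_y|\le C_1\rho\,w_y\le\frac{w_y}{12},\qquad\|\nabla(\sigma\theta_y)\|_*\le\frac{3C_1\rho}{r}\,w_y=\frac{w_y}2.$$

Since $w_y\le G_y$, each $M_y$ is positive. Moreover $\operatorname{sl}(M_y)\ge w_y(1-\frac1{12}-\frac12)\ge0$. Thus $M$ is mDP.

**Step 5: error.** We have $M_y=G_y(1+O(\rho))$. Admissibility and $\int k(v)e^{\pm\|v\|}dv=1+O(r)$ give $k*z_y=z_y(1+O(r))$. Likewise $k*J*z_y\asymp z_y$. Therefore $M_y=z_y(1+O(\rho+\eta))$. ∎

### A.3 Proof of Lemma 1

Fix $x\in Q$. Each closed orthant with apex $x$ contains a whole cell of $\Delta\mathbb Z^N$ within $\ell_\infty$-distance $2\Delta$ of $x$, and hence a point of $\tilde A$. No hyperplane strictly separates $x$ from all these points. So $x$ is the mean of a probability measure $\mu_x$ on the points of $\tilde A$ within that distance. Choosing the weight vector of least Euclidean norm makes $x\mapsto\mu_x$ measurable.

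Let $g=f-\langle u^*,\cdot\rangle$. By (6), the value $g(x)$ and the values of $g$ on the support of $\mu_x$ all lie in

$$\big[\,g(x+\rho u)-C\Delta^s/\rho^{s-1},\ \ g(x-\rho u)+C\Delta^s/\rho^{s-1}\,\big].$$

Since $\mu_x$ has mean $x$, the linear part of $f$ cancels. So for almost every $x$,

$$\Big|\int f\,d\mu_x-f(x)\Big|\le\int_{-\rho}^{\rho}\big(1-\partial_uf(x+tu)\big)\,dt+2C\rho(\Delta/\rho)^s.$$

Set $\mu_\Omega=\int_\Omega\mu_x\,dx$ and integrate over $\Omega$. All points involved lie in $Q^*$. ∎

### A.4 Proof of Lemma 2

Inequality (5) is invariant under rescaling, so take $\rho=1$ and cells of side $1/n$. Put $d=N-1$ and $\omega=n^{-N/d}\le1/n$.

A *block* is a box in $\mathcal X$ made of whole cells, with at most $n$ cells per side. Fix a block $P$, with the origin at its center, and fix a unit vector $u$. For a cell $c$, let $\nu_c$ be the uniform distribution on its two anchors minus the uniform distribution on $c$. The $\nu_c$ are independent, have mean zero, and annihilate affine functions. Put

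$$\nu=n^{-N}\sum_{c\subseteq P}\nu_c.$$

Let $\Pi$ be the orthogonal projection onto $u^\perp$, and let $V\subset u^\perp$ be the centered ball of radius $4\sqrt N$. For a Lipschitz function $H$ on $V$, let $H_\omega(\zeta)$ be its average over the ball of radius $\omega$ about $\zeta$. Define

$$X=\sup\Big\{\Big|\int H_\omega\circ\Pi\,d\nu\Big|:\ \|\nabla H\|_{L^2(V)}\le1\Big\}.$$

**Step 1: reduction to the projection.** Let $f$ be $1$-Lipschitz and $g=f-\langle u^*,\cdot\rangle$. Let $B\subset\mathbb R^N$ be the centered ball of radius $9N^2$, and put $T=\int_B(1-\partial_uf)$. For $\zeta\in V$ set

$$H^\pm(\zeta)=\int_N^{N+1}g(\zeta\pm tu)\,dt.$$

Since $N^{-1/2}\le|u|\le N^{1/2}$, these points lie in $B$, and each $x\in P$ equals $\Pi x+t_xu$ with $|t_x|\le N/2$. By (6), for $x\in P$,

$$H^+_\omega(\Pi x)-C\omega^s\le g(x)\le H^-_\omega(\Pi x)+C\omega^s.$$

Use one bound on the anchor part of $\nu$ and the other on its Lebesgue part. This gives

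$$\Big|\int g\,d\nu\Big|\le\max_\pm\Big|\int H^\pm_\omega\circ\Pi\,d\nu\Big|+\int_P(H^--H^+)_\omega(\Pi x)\,dx+2C\omega^s.$$

We have $H^-\ge H^+$, and the projection of Lebesgue measure on $P$ has bounded density. So the middle term is $\lesssim\int_V(H^--H^+)\lesssim T$. By (3) and $s'\ge2$,

$$\|\nabla H^\pm\|_{L^2(V)}\lesssim\|\nabla f-u^*\|_{L^{s'}(B)}\lesssim T^{1/s'}.$$

Since $\int f\,d\nu=\int g\,d\nu$, Young's inequality yields

$$\Big|\int f\,d\nu\Big|\lesssim XT^{1/s'}+T+\omega^s\lesssim X^s+\omega^s+T.\tag{11}$$

**Step 2: one cell.** Tile $u^\perp$ by cubes of side $1/n$. Group the cells of $P$ by the tile that contains the projection of their center. There are $O(n^d)$ groups. Group $j$ lies in a tube of radius $O(1/n)$ and length $O(1)$, so it has $n_j=O(n)$ cells.

Let $V_j\subseteq V$ be the ball of radius $3\sqrt N/n$ about the center of tile $j$. These balls have bounded overlap, and $V_j$ contains the $\omega$-neighborhood of the projection of group $j$.

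For a Lipschitz function $H$ on a ball $V_j\subset\mathbb R^d$, the potential estimate [15, Lemma 7.16] states that

$$|H(\zeta)-\operatorname{avg}_{V_j}H|\le C_d\int_{V_j}|\zeta-\zeta'|^{1-d}\,|\nabla H(\zeta')|\,d\zeta'.$$

Averaging over a ball of radius $\omega$ replaces the kernel by $O(\max\{|\zeta-\zeta'|,\omega\}^{1-d})$. By Cauchy–Schwarz, each cell $c$ in group $j$ defines a functional $Y_c(H)=\int H_\omega\circ\Pi\,d\nu_c$ with $|Y_c(H)|\le b\,\|\nabla H\|_{L^2(V_j)}$, where

$$b^2=C\int_{|\zeta|\le6\sqrt N/n}\max\{|\zeta|,\omega\}^{2-2d}\,d\zeta\lesssim\begin{cases}1/n,&d=1,\\ \ln n,&d=2,\\ \omega^{2-d},&d\ge3.\end{cases}$$

**Step 3: concentration.** Regard the $Y_c$ of group $j$ as vectors in the Hilbert space dual to the seminorm $\|\nabla H\|_{L^2(V_j)}$. They are independent, have mean zero, and have norm at most $b$. Let $X_j$ be the norm of their sum. Then $\mathbb EX_j^2\le n_jb^2$.

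Changing one cell changes $X_j$ by at most $2b$. The bounded differences inequality [16] therefore gives

$$\Pr\big[X_j\ge(1+t)\,b\sqrt{n_j}\big]\le e^{-t^2/2}.$$

Hence $\mathbb E\exp(X_j^2/(Cb^2n))\le e$ for a large constant $C$. The $O(n^d)$ variables $X_j$ are independent. By Markov's inequality, $\sum_jX_j^2\lesssim b^2n^{d+1}=b^2n^N$ except with probability $e^{-n^d}\le e^{-n}$.

On this event, Cauchy–Schwarz and bounded overlap give

$$X^2\lesssim n^{-2N}\sum_jX_j^2\lesssim b^2n^{-N}.$$

This is $O(n^{-3})$ for $N=2$, $O(n^{-3}\ln n)$ for $N=3$, and $O(\omega^2)$ for $N\ge4$. So (11) becomes

$$\Big|\int f\,d\nu\Big|\lesssim\gamma_n+T\qquad\text{for all 1-Lipschitz }f.\tag{12}$$

**Step 4: all directions and all cubes.** Take a union bound over the at most $L^{2N}$ blocks and over an $n^{-3}$-net of unit vectors, of size $O(n^{3N})$. Replacing $u$ by a nearest net point changes $T$ by $O(n^{-3})=O(\gamma_n)$. Thus, with the stated probability, (12) holds for all blocks and all $u$. It also holds for reflected blocks, because coordinate reflections are isometries.

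Let $Q$ be any axis-parallel cube of side $1$. The whole cells inside $Q$ form at most $2^N$ reflected blocks, and their balls $B$ lie in $Q^*$. Give each anchor of these cells mass $n^{-N}/2$. The rest of $Q$ is a set $\Omega$ of volume $O(1/n)$, on which we use $\mu_\Omega$ from Lemma 1.

The sum is a probability measure $\mu_Q$ that does not depend on $f$ or $u$. By (12) and Lemma 1, its error is

$$\lesssim\gamma_n+n^{-1-s}+\int_{Q^*}(1-\partial_uf).$$

Since $\beta\le s+1$, this is (5). ∎

### A.5 Proof of Proposition 3

The implied constants here do not depend on $K$ or $\alpha$. We choose $\delta_0$ after $K$, so that $\lambda\le\min\{1/2,D\}$.

**Step 1: the table.** Partition $\mathbb R$ into finitely many bins $I_j$: intervals of length at most $\delta$ covering $[-ND,ND]$, and the two remaining half-lines. Let $t_j$ be a finite endpoint of $I_j$. Put $\vartheta_u(x)=(1-\delta)\langle u^*,x\rangle$, which lies in $(-ND,ND)$ for $x\in\mathcal X$. Define

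$$B_{u,j}(x)=\int_{I_j}\tfrac12e^{-|t-\vartheta_u(x)|}\,dt.$$

The outputs are the pairs $(u,j)$ and one further symbol $\bot$, with

$$Z(u,j\mid a)=(1-\lambda)\,\pi_u\,B_{u,j}(a)\,(1+g_u(a)),\qquad Z(\bot\mid a)=\lambda-(1-\lambda)\psi(a).$$

These sum to $1$. Between anchors $a$ and $a'$, the function $\ln B_{u,j}$ changes by at most $(1-\delta)|\langle u^*,a-a'\rangle|$. By (a), $\ln(1+g_u)$ changes by at most $e_u(a-a')$. These two bounds add up to $\|a-a'\|$.

Since $|\psi|\le\delta\le\lambda/2$, we have $Z(\bot\mid\cdot)\ge\lambda/2$. By (b) this function is $\frac\lambda2$-Lipschitz, so it is admissible. Thus $Z$ is a table.

Suppose $M$ is mDP on $\mathcal X$ with $\operatorname{err}(M,Z)\le\delta$. Every point is within $N\Delta\le\delta$ of an anchor. So throughout $\mathcal X$,

$$M_{u,j}=(1-\lambda)\,\pi_u\,B_{u,j}\,e^{O(\delta)},\tag{13}$$

$$\lambda-M_\bot(x)=(1-\lambda)\,\alpha\lambda^2\sin(x_1/\lambda)+O(\lambda\delta).\tag{14}$$

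**Step 2: the Laplace outputs have nearly constant total mass.** Put $h_u=\sum_jM_{u,j}-(1-\lambda)\pi_u$. By (13), $|h_u|\lesssim\pi_u\delta$. We claim that on every chord $t\mapsto x+tu$ of $\mathcal X$,

$$\int|\partial_uh_u|\,dt\lesssim\pi_u\delta.\tag{15}$$

Let $\varsigma_j(x)=1$ if $t_j\ge\vartheta_u(x)$, and $\varsigma_j(x)=-1$ otherwise. Put $R_j=1-\varsigma_j\,\partial_u\ln M_{u,j}$. Since $M$ is mDP, $R_j\ge0$. We have the identity

$$\partial_uh_u=\sum_j\varsigma_jM_{u,j}-\sum_j\varsigma_jM_{u,j}R_j.\tag{16}$$

The Laplace density is symmetric about $\vartheta_u(x)$, and the bins touching that point have mass $O(\delta)$. So $\sum_j\varsigma_jB_{u,j}=O(\delta)$. By (13), the first sum in (16) is $O(\pi_u\delta)$.

For the second sum, (13) gives $\ln M_{u,j}=c_{u,j}-|\vartheta_u-t_j|+O(\delta)$ for a constant $c_{u,j}$. The chord splits into at most two intervals on which $\varsigma_j$ is constant. On such an interval, of length $l$,

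$$\int\varsigma_j\,\partial_u\ln M_{u,j}\,dt=(1-\delta)\,l+O(\delta).$$

Hence $\int R_j\,dt\lesssim\delta$ over the whole chord. Admissibility gives $\sum_j\max_{\mathcal X}M_{u,j}\le e^{ND}\sum_jM_{u,j}(0)\lesssim\pi_u$. This proves (15).

**Step 3: contradiction.** We have $\sin(x_1/\lambda)=-(\lambda/u_1)\,\partial_u\cos(x_1/\lambda)$ and $u_1\ge1/(2N)$. Integrate by parts along each chord. Using (15), and $|h_u|\lesssim\pi_u\delta$ for the boundary terms, we get

$$\Big|\int_{\mathcal X}h_u(x)\sin(x_1/\lambda)\,dx\Big|\lesssim\pi_u\lambda\delta.$$

Since $M$ is normalized, $\sum_uh_u=\lambda-M_\bot$. Also $\int_{\mathcal X}\sin^2(x_1/\lambda)\,dx\ge D^N/4$. Summing over $u$ and substituting (14) gives $\alpha\lambda^2\lesssim\lambda\delta$, that is, $\alpha K\lesssim1$. This is false for large $K$. ∎

### A.6 Proof of Theorem 3

**Claim.** For each integer $n\ge1$ there is a unit vector $u$ with $u_1\ge1/(2N)$ and

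$$\|v\|-|\langle u^*,v\rangle|\ge c_1n^{-s}\|v\|\qquad\text{for all }v\in\mathbb Z^N\text{ with }\|v\|\le n,\tag{17}$$

where $c_1>0$ depends only on $N$ and $p$.

*Case $p\ge2$.* Take $u\in U$ proportional to $(1+\frac1{2n},1,\dots,1)$. Suppose $\pm v/\|v\|$ were within $c/n$ of $u$, for a small constant $c$. Then $v_2\ne0$ and $1<v_1/v_2<1+1/n$. This is impossible for integers with $|v_2|\le n$. So (4) gives (17).

*Case $p<2$.* The function $\varphi(t)=(t^p+1)^{1/p}-t$ decreases on $[0,\infty)$, and $n^{1-p}\lesssim\varphi(n)\le1$. Let $\xi=(1,\varphi(n),0,\dots,0)$. If $v_2\ne0$, then $|v_1/v_2|\le n$, so

$$\|v\|\ge|v_1|+|v_2|\,\varphi(|v_1/v_2|)\ge|v_1|+|v_2|\,\varphi(n)\ge|\langle\xi,v\rangle|.$$

The conclusion $\|v\|\ge|\langle\xi,v\rangle|$ also holds when $v_2=0$. On the other hand, $\|\xi\|_*-1\gtrsim\varphi(n)^{p/(p-1)}\gtrsim n^{-p}$. The unit vector $u$ with $u^*=\xi/\|\xi\|_*$ therefore satisfies (17), and it has $u_1\ge1/2$. This proves the claim.

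Take $\alpha=1/2$, with $K$ from Proposition 3. Set

$$\delta=c\,\Delta^{s/(s+1)},\qquad\lambda=K\delta,\qquad n=\lceil2K^2\delta/\Delta\rceil.$$

For a small enough constant $c$, we have $c_1n^{-s}\ge\lambda$. Use the single direction $u$ from the claim, with $g_u(a)=\frac12\lambda^2\sin(a_1/\lambda)$. For small $\Delta$ we have $N\Delta\le\delta\le\delta_0$ and $|g_u|\le\delta$. Condition (b) is immediate.

For (a), put $v=a-a'$. Then $2|g_u(a)-g_u(a')|\le\min\{\lambda\|v\|,\,2\lambda^2\}$. If $\|v\|\le n\Delta$, then (17) gives $e_u(v)\ge\lambda\|v\|$. Otherwise $e_u(v)\ge\delta n\Delta\ge2\lambda^2$. Proposition 3 now gives $\tau(A)\ge\delta$. ∎

### A.7 Proof of Theorem 4

A ball of radius $\Delta$ contains at most $\kappa'=3^N\kappa$ anchors. Take $\alpha=1/(4\kappa'+2)$, with $K$ from Proposition 3. For a small constant $c$ chosen below, set

$$\delta=c\,\Delta^{2N/(3N-1)},\qquad\lambda=K\delta,\qquad t=\delta\sqrt\Delta.$$

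The exponent $2N/(3N-1)$ lies strictly between $1/2$ and $1$. So as $\Delta\to0$, we have $\lambda^2=o(t)$, $t=o(\Delta)$ and $\Delta=o(\delta)$.

**Step 1: clusters.** Join anchors at distance less than $t$, and call the connected components *clusters*. A connected set of $\kappa'+1$ anchors would lie in a ball of radius $\kappa't<\Delta$, which is impossible. So each cluster has at most $\kappa'$ anchors and diameter at most $\kappa't$.

Choose a representative in each cluster, and let $\bar a$ be the representative of $a$. Define

$$\psi(a)=\alpha\lambda^2\sin(\bar a_1/\lambda).$$

Anchors in different clusters satisfy $\|\bar a-\bar a'\|\le(2\kappa'+1)\|a-a'\|$, so $\psi$ is $\frac\lambda2$-Lipschitz. Also $|\psi(a)-\alpha\lambda^2\sin(a_1/\lambda)|\le\lambda\kappa't\le\lambda\delta$. Thus $\psi$ meets the requirements in (b).

**Step 2: most directions isolate a given cluster.** Call a cluster *$u$-isolated* if $e_u(a-a')\ge8\lambda^2$ for every anchor $a$ inside it and every anchor $a'$ outside it. Since $e_u(v)\ge\delta\|v\|$, only pairs at distance less than $l=8K^2\delta$ can violate this.

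Draw $u$ from normalized surface measure on $U$. By (4), for $v\ne0$,

$$\Pr\big[e_u(v)<8\lambda^2\big]\lesssim(\lambda^2/\|v\|)^{(N-1)/2}.$$

Fix an anchor $a$. At most $\kappa'$ anchors outside its cluster are within $\Delta$ of $a$, and each is at distance at least $t$. For $h\ge\Delta$, there are $O((h/\Delta)^N)$ anchors at distance between $h$ and $2h$. Sum over these dyadic shells up to $l$, where the largest shell dominates, and then over the anchors of the cluster. A given cluster fails to be isolated with probability

$$\lesssim\Big(\frac{\lambda^2}{t}\Big)^{\frac{N-1}2}+\Big(\frac l\Delta\Big)^N\Big(\frac{\lambda^2}{l}\Big)^{\frac{N-1}2}\lesssim o(1)+K^{2N}\frac{\delta^{(3N-1)/2}}{\Delta^N}=o(1)+K^{2N}c^{(3N-1)/2}.$$

Choose $c$ small enough that, for small $\Delta$, the cluster of each anchor $a$ is isolated with probability $P(a)\ge1/2$.

There are finitely many possible sets of isolated clusters. For each set of positive probability, keep one direction that produces it and give that direction the set's probability. The result is a finitely supported distribution $(\pi_u)$ on $U$ with the same values $P(a)$.

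**Step 3: the perturbations.** Define

$$g_u(a)=\frac{\psi(a)}{P(a)}\cdot\mathbf 1[\text{the cluster of }a\text{ is }u\text{-isolated}].$$

Then $\sum_u\pi_ug_u=\psi$ and $|g_u|\le2\lambda^2\le\delta$. If $g_u(a)\ne g_u(a')$, then $a$ and $a'$ lie in different clusters, at least one of which is $u$-isolated. Hence

$$|g_u(a)-g_u(a')|\le4\lambda^2\le\tfrac12e_u(a-a').$$

This is condition (a), so Proposition 3 gives $\tau(A)\ge\delta$. ∎
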